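\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\nnn}{{n\in\mathbb N}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\allowdisplaybreaks

\begin{document}

\title{The Douglas--Rachford algorithm without convexity or constraint
qualifications: where local convergence ends}
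\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Alternating projections converge near every common point of two real-analytic
manifolds, however degenerate the contact. A planar convex case study by
Bauschke, Dao, Noll and Phan suggests that the Douglas--Rachford algorithm
copes even better with degenerate contact. We determine exactly which tangent
spaces guarantee that it converges locally at all.

Given subspaces $U$ and $V$ of a Euclidean space $X$, the algorithm is locally
convergent for all analytic manifolds with these tangent spaces if and only if
$U+V=X$ or $\dim(U\cap V)\leq1$. It therefore always converges locally in the
plane, and it can fail in every higher dimension. The failure occurs for a
plane and the graph of a polynomial in $\RR^3$: orbits starting arbitrarily
close to a solution move away from it and then circle it forever. We also prove
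convergence in all dimensions for two hypersurfaces with a nondegenerate
tangency, and we show that the algorithm locally solves every problem formed by
a domain with analytic boundary and a closed subanalytic set.
\end{abstract}

\section{Introduction}

\subsection*{Two algorithms}

Let $A$ and $B$ be closed subsets of a Euclidean space $X$, with possibly
set-valued projectors $P_A$ and $P_B$. To find a point of $A\cap B$, the
\emph{method of alternating projections (MAP)} iterates $P_AP_B$. The
\emph{Douglas--Rachford algorithm (DRA)} starts at $z_0\in X$ and generates
\begin{equation}\label{e:dra}
(\forall\nnn)\quad a_n\in P_Az_n,\quad b_n\in P_B(2a_n-z_n),\quad
z_{n+1}=z_n+b_n-a_n.
\end{equation}
We call $g_n=b_n-a_n=z_{n+1}-z_n$ the \emph{gap}. Both methods converge
globally for intersecting convex sets (see \cite{LM} for DRA). For nonconvex
sets one asks for convergence from starting points near a solution. In the case
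of MAP and analytic data, this needs no constraint qualification.

\begin{fact}[Noll--Rondepierre]\label{f:map}
{\rm(See \cite{NR}.)}
Let $A$ and $B$ be closed real-analytic submanifolds of $X$, and let
$c\in A\cap B$. Every MAP sequence that starts sufficiently near $c$ converges
to a point of $A\cap B$.
\end{fact}

\begin{definition}[local convergence]
DRA is \emph{locally convergent} at $c\in A\cap B$ if, for every neighbourhood
of $c$, all sequences $(z_n)_\nnn$ that start sufficiently near $c$ remain in
this neighbourhood and converge.
\end{definition}

For manifolds, $P_A$ is continuous near $c$, so local convergence implies that
$(a_n)_\nnn$ and $(b_n)_\nnn$ converge to the same point of $A\cap B$. The
basic result for DRA assumes transversality.

\begin{fact}[Hesse--Luke, Phan]\label{f:trans}
{\rm(See \cite{HL} and \cite{Phan}.)}
Let $A$ and $B$ be closed real-analytic submanifolds whose tangent spaces at
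$c\in A\cap B$ span $X$. Then DRA is locally convergent at $c$, with a linear
rate.
\end{fact}

Bauschke, Dao, Noll and Phan compared the two methods at a convex tangency in
the plane.

\begin{fact}[planar case study]\label{f:case}
{\rm(See \cite[Examples~4.6 and~5.4]{BDNP}.)}
Let $A=\RR\times\{0\}$, let $B$ be the epigraph of $|x|^p/p$, where $p\geq2$,
and start in $A\smallsetminus\{0\}$. The error of MAP has exact order
$n^{-1/(2p-2)}$. The error $\|a_n\|$ of DRA decays linearly if $p=2$, and it has
exact order $n^{-1/(p-2)}$ if $p>2$.
\end{fact}

\subsection*{Goal and contributions}

On this evidence, the authors of \cite{BDNP} proposed that DRA is the better
method when constraint qualifications fail, and they asked what happens in
higher dimensions. Their sets are convex, so only the speed is in question.
Many applications of DRA are nonconvex, and there a more basic question comes
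first: \emph{Does DRA, like MAP, converge locally without a constraint
qualification?}

Our main result, Theorem~\ref{t:main}, gives a complete answer in terms of the
tangent spaces.
\begin{quote}\itshape
DRA is locally convergent for all pairs of analytic manifolds with tangent
spaces $U$ and $V$ if and only if $U+V=X$ or $\dim(U\cap V)\leq1$.
\end{quote}
The main difficulty is necessity. We construct a polynomial $f$ in two
variables such that, for $A=\RR^2\times\{0\}$ and $B=\gra f$, the gap stays
bounded away from zero for an open set of starting points accumulating at a
solution. MAP converges from all such points near the solution, by
Fact~\ref{f:map}. Thus Fact~\ref{f:map} has no counterpart for DRA once
$\dim X\geq3$.

The two surfaces in this example cross each other, and their tangency is
degenerate. We show that both features are needed. The results are summarized
below; $p$ is the order of contact, defined in the relevant sections.

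\begin{center}\small
\begin{tabular}{@{}l|l|l@{}}\toprule
geometry & behaviour of DRA & Theorem\\ \midrule
one common tangent direction & linear, or exact order $n^{-1/(p-2)}$ & \ref{t:one}\\
two common tangent directions & may diverge, unless transversal & \ref{t:counter}, \ref{t:main}\\
hypersurfaces, nondegenerate tangency & locally convergent & \ref{t:morse}\\
analytic domain, subanalytic set & finite, linear, or $O(n^{-1/(p-2)})$ & \ref{t:domain}\\
\bottomrule
\end{tabular}
\end{center}

Earlier convergence results without transversality concern special
configurations. They include a line and a sphere \cite{BS}, finite unions of
convex sets \cite{BN}, a half-space and a closed set \cite{ABT}, and graphs
admitting a convex Lyapunov function \cite{DT}.\footnote{Damped and relaxed
variants of DRA have a separate theory; see \cite{LP} and \cite{LMa}. We only
consider \eqref{e:dra}.} Cycles of DRA are known from \cite{BN} and
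\cite{BLSSS}. To our knowledge, no earlier example with analytic manifolds has
divergent orbits starting arbitrarily close to a solution. The idea of an
energy of the form $W(x)+r^2/2$ for a hyperplane and a graph comes from Benoist
\cite{Benoist} and from Dao and Tam \cite{DT}. The way we use the
\L ojasiewicz inequality goes back to Attouch and Bolte \cite{AB}.

\subsection*{Organization}

Section~\ref{s:aux} contains the tools. Section~\ref{s:one} proves that the
condition on $U$ and $V$ is sufficient, and Section~\ref{s:counter} proves that
it is necessary. Nondegenerate and one-sided contact are treated in
Section~\ref{s:hyper}. Analytic always means real-analytic, and
$\alpha\asymp\beta$ means that $c\beta\leq\alpha\leq C\beta$ for positive
constants $c$ and $C$.

\section{Auxiliary results}\label{s:aux}

We place the solution at the origin and assume throughout that
\begin{equation}
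\boxed{0\in A\cap B.}
\end{equation}
Then $\|a_n-z_n\|\leq\|z_n\|$, and similarly for $b_n$. Hence $a_n$, $b_n$ and
$z_{n+1}$ are all $O(\|z_n\|)$, so a step taken near $0$ depends only on the
sets near $0$.

\begin{fact}[projector onto a manifold]\label{f:proj}
{\rm(See \cite{DH}.)}
Let $S$ be a closed analytic submanifold through $0$ with tangent space $U$.
Near $0$, the projector $P_S$ is single-valued and analytic, it is constant on
normal segments, and $DP_S(0)=P_U$. If $S$ is a hypersurface, then its signed
distance $\sigma$ is analytic near $0$, and
\begin{equation}
z=P_Sz+\sigma(z)\nabla\sigma(z),\quad
\nabla\sigma(z)=\nabla\sigma(P_Sz),\quad \|\nabla\sigma(z)\|=1.
\end{equation}
\end{fact}

\begin{fact}[two subspaces]\label{f:sub}
{\rm(See \cite{BBNPW}.)}
Let $U$ and $V$ be subspaces and set $T_0=\Id-P_U+P_V(2P_U-\Id)$. Then $T_0$ is
the identity on $L=(U\cap V)\oplus(U+V)^\perp$, it maps $L^\perp$ into itself,
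and its restriction to $L^\perp$ has norm less than $1$.
\end{fact}

\begin{fact}[rates]\label{f:rates}
{\rm(See \cite[Examples~2.9 and~2.12]{BDNP}.)}
Let $0<\beta_n\to0$, $q\geq1$ and $c>0$, and suppose that
$\beta_n-\beta_{n+1}\geq c\beta_n^q$ for all large $n$. Then $\beta_n\to0$ at
least linearly if $q=1$, and $\beta_n=O(n^{-1/(q-1)})$ if $q>1$. If $q>1$ and
$\beta_n-\beta_{n+1}\asymp\beta_n^q$, then $\beta_n\asymp n^{-1/(q-1)}$.
\end{fact}

\begin{fact}[unstable curve]\label{f:saddle}
{\rm(See \cite[Section~7]{IY}.)}
If a planar analytic vector field has a zero with one positive and one negative
eigenvalue, then an analytic invariant curve passes through this zero, tangent
to the eigenspace of the positive eigenvalue.
\end{fact}

\begin{fact}[\L ojasiewicz inequality]\label{f:loj}
{\rm(See \cite[Theorem~3.1]{BDL}.)}
Let $F\colon X\to\left]-\infty,+\infty\right]$ be subanalytic and continuous on
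its closed domain, with $F(0)=0$. There exist $\theta\in\left[\frac12,1\right[$
and $C>0$ such that $|F(x)|^\theta\leq C\|x^*\|$ for all $x$ near $0$ and all
limiting subgradients $x^*\in\partial F(x)$.
\end{fact}

The last tool is only needed in Section~\ref{s:hyper}. For a vector field $Y$,
we write $YW=\scal{Y}{\nabla W}$.

\begin{proposition}[approximate potential]\label{p:pot}
Let $H$ be symmetric and invertible. Let
$f(x)=\frac12\scal{Hx}{x}+O(\|x\|^3)$ and $Y(x)=Hx+O(\|x\|^2)$ be analytic near
$0$, and let $\kappa>0$. Then there is a $C^2$ function
$W(x)=\frac14\|x\|^2+O(\|x\|^3)$ such that
\begin{equation}\label{e:pot}
|YW(x)-f(x)|\leq\kappa\|x\|\,|f(x)|\quad\text{for all $x$ near $0$.}
\end{equation}
\end{proposition}

\begin{proof}
In an eigenbasis of $H$, the operator $\scal{Hx}{\nabla}$ acts diagonally on
monomials. We can therefore add a cubic form to $\frac14\|x\|^2$ to obtain
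$W_0$ with
\[
h:=f-YW_0=h_3+O(\|x\|^4),
\]
where the cubic form $h_3$ is invariant under $e^{tH}$. Let $X_+$ and $X_-$ be
the positive and negative spectral subspaces of $H$. Letting $t\to\mp\infty$
shows that $h_3$ vanishes on $X_\pm$.

Let $\phi_t$ be the flow of $Y$, and fix $M>0$. Write $x=R\xi$ with
$\|\xi\|=1$. For $|t|\leq3M$ and small $R$, the function
$f(\phi_t(R\xi))/R^2$ is smooth in $(t,R,\xi)$ up to $R=0$, and its
$t$-derivative is positive. So it has at most one zero $t(x)$ in
$\left]-3M,3M\right[$, which depends smoothly on $(R,\xi)$. Fix a smooth $\psi$
that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and set
\[
W(x)=W_0(x)-\psi\big(t(x)/M\big)\int_0^{t(x)}h(\phi_sx)\,ds .
\]
The last term is taken to be $0$ where $t(x)$ does not exist. It equals $R^3$
times a smooth function of $(R,\xi)$, so $W$ is $C^2$. Applying $Y$ to $t(x)$
gives $-1$, and applying it to the integral gives $-h$. Hence
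\[
YW-f=-\big(1-\psi(t/M)\big)h+\frac{\psi'(t/M)}{M}\int_0^{t}h(\phi_sx)\,ds .
\]
This vanishes if $|t(x)|\leq M$. By the invariance of $h_3$, its modulus is
always at most $C|h_3(x)|+C_M\|x\|^4$, with $C$ independent of $M$.

Let $\kappa'>0$ be small. If $M$ is large, then
$\pm\scal{He^{\pm MH}\xi}{e^{\pm MH}\xi}\geq1$ for all unit vectors $\xi$ at
distance at least $\kappa'$ from $X_+\cup X_-$. For these directions and small
$R$, we have $|t(x)|\leq M$. For the other directions,
$|h_3(x)|\leq C\kappa'\|x\|^3$ and $|f(x)|\asymp\|x\|^2$. Choosing $\kappa'$,
then $M$, and then the neighbourhood, we obtain \eqref{e:pot}.
\end{proof}

\section{At most one common tangent direction}\label{s:one}

In this section we assume that
\begin{equation}
\boxed{\begin{gathered}
\text{$A$ and $B$ are closed analytic submanifolds with tangent spaces $U$, $V$ at $0$,}\\
\text{and }\ U+V=X\ \text{ or }\ \dim(U\cap V)\leq1.
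\end{gathered}}
\end{equation}
The transversal case is Fact~\ref{f:trans}; it is included because the same
argument covers it. Set $N=(U+V)^\perp$, let $T_0$ and $L$ be as in
Fact~\ref{f:sub}, and let $\mu<1$ be the norm of $T_0$ on $L^\perp$.

We fix a small $\kappa>0$, and then $\delta\in\left]0,\kappa\right]$ small in
terms of $\kappa$. Implied constants depend on neither. The two propositions
below hold as long as $\|z_n\|\leq\delta$. We call the index $n$ \emph{slow} if
\begin{equation}
\|P_{L^\perp}g_n\|\leq\kappa\|g_n\|.
\end{equation}

\begin{proposition}[two phases]\label{p:phases}
If $n$ is slow, then so is $n+1$. If $n$ is not slow, then
$\|g_n\|\leq\kappa^{-1}\big(\frac{1+\mu}{2}\big)^n\|g_0\|$.
\end{proposition}

\begin{proof}
By Fact~\ref{f:proj}, the map $z_n\mapsto z_{n+1}$ is analytic near $0$, with
derivative $T_0$ at $0$. Thus $g_{n+1}=T_0g_n+O(\delta)\|g_n\|$. If $n$ is
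slow, then
\[
\|P_{L^\perp}g_{n+1}\|\leq(\mu\kappa+O(\delta))\|g_n\|,\qquad
\|g_{n+1}\|\geq\big(\sqrt{1-\kappa^2}-O(\delta)\big)\|g_n\|.
\]
Since $\mu<\sqrt{1-\kappa^2}$, the index $n+1$ is slow. If $n$ is not slow,
then no $j\leq n$ is slow, and
$\|P_{L^\perp}g_{j+1}\|\leq(\mu+O(\delta/\kappa))\|P_{L^\perp}g_j\|$ for these
$j$. The second claim follows.
\end{proof}

Suppose for the moment that $U\cap V=\RR e$, where $\|e\|=1$. The analytic map
\begin{equation}\label{e:chart}
A\times B\to\RR\times(U+V)\colon(a,b)\mapsto\big(\scal ae,P_{U+V}(b-a)\big)
\end{equation}
has an injective derivative at $(0,0)$, and the dimensions agree. It is
therefore a local diffeomorphism. Let $(\alpha(x),\beta(x))$ be the preimage of
$(x,0)$. Then $\alpha'(0)=\beta'(0)=e$, and $f=\beta-\alpha$ takes values in
$N$. The order of vanishing $p\in\{2,3,\dots,\infty\}$ of $f$ at $0$ is the
\emph{order of contact}.

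If $p<\infty$, we write $f(x)=x^p(\nu+O(x))$ with $\nu\in N\smallsetminus\{0\}$,
and $f'(x)=x^{p-1}w(x)$. We set $\omega=\sqrt p\,\|\nu\|$ and
\begin{equation}
x_n=\scal{a_n}{e},\quad \rho_n=\scal{z_n-a_n}{w(x_n)},\quad
\zeta_n=\omega x_n+i\rho_n\in\CC.
\end{equation}

\begin{proposition}[one slow step]\label{p:slow}
Let $n$ be slow. Then the following hold:
\begin{enumerate}
\item If $U+V=X$, or $U\cap V=\{0\}$, or $p=\infty$, then $g_n=0$.
\item Otherwise $\|g_n\|\asymp|x_n|^{p-1}|\zeta_n|$, $\|a_n\|\asymp|x_n|$, and
\begin{equation}\label{e:rot}
\zeta_{n+1}=\zeta_n\Big(1+\omega x_n^{p-1}\big(i+O(\kappa)\big)\Big).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We drop the index $n$. The vectors $u=z-a$ and $v=2a-z-b$ are normal to $A$ at
$a$ and to $B$ at $b$, respectively, and $g=-u-v$.

If $U+V=X$, then $U^\perp\cap V^\perp=\{0\}$. Hence $\|u\|+\|v\|=O(\|g\|)$ and
$P_Lg=-P_{U\cap V}(u+v)=O(\delta)\|g\|$. If $U\cap V=\{0\}$, then
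$\|a\|+\|b\|=O(\|g\|)$ and $P_Lg=P_N(b-a)=O(\delta)\|g\|$. In both cases,
slowness forces $g=0$.

Now let $U\cap V=\RR e$. Inverting \eqref{e:chart} gives
\begin{equation}\label{e:near}
\|a-\alpha(x)\|+\|b-\beta(x)\|=O(\|g\|).
\end{equation}
On the relevant parts of $A$ and $B$, the map $P_N$ has Lipschitz constant
$O(\delta)$. Therefore $P_Ng=f(x)+O(\delta)\|g\|$. Tangent spaces depend on the
point in a Lipschitz way, and $u,v=O(\delta)$. So \eqref{e:near} also shows
that $\scal u{\alpha'(x)}$ and $\scal v{\beta'(x)}$ are $O(\delta)\|g\|$. It
follows that
\[
\scal ge=\scal g{\beta'(x)}+O(\delta)\|g\|=-\scal u{f'(x)}+O(\delta)\|g\|.
\]
Because $n$ is slow, we obtain $g=f(x)-\scal u{f'(x)}e+O(\kappa)\|g\|$. If
$p=\infty$, then $f=0$ and so $g=0$. Otherwise
\begin{equation}\label{e:gslow}
g=x^{p-1}\big(x\nu-\rho e+O(\kappa)|\zeta|\big).
\end{equation}
Together with \eqref{e:near}, this proves the first two claims of (ii).
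Finally, $\zeta$ is an analytic function of $z$ whose derivative at $0$ is
$\omega\scal e\cdot+ip\scal\nu\cdot$. By \eqref{e:gslow}, its increment is
$x^{p-1}(-\omega\rho+i\omega^2x+O(\kappa)|\zeta|)$, which is \eqref{e:rot}.
\end{proof}

So $\zeta_n$ rotates. It cannot cross the imaginary axis, and this is what
forces convergence.

\begin{theorem}[convergence and exact rate]\label{t:one}
There is $C>0$ such that $\sum_n\|g_n\|\leq C\|z_0\|$ for all $z_0$ near $0$. In
particular, DRA is locally convergent at $0$. Either $(z_n)_\nnn$ converges at
least linearly, or $\dim(U\cap V)=1$, $2<p<\infty$ and
\begin{equation}
\|a_n\|\asymp n^{-1/(p-2)}.
\end{equation}
\end{theorem}

\begin{proof}
It suffices to bound the length up to the first exit from the $\delta$-ball,
since for small $z_0$ the bound then excludes an exit. By
Proposition~\ref{p:phases}, the steps before the first slow index $n_0$ decay
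geometrically and have total length $O(\|z_0\|/\kappa)$. We are done if there
is no slow index or if $g_{n_0}=0$.

Otherwise Proposition~\ref{p:slow}(ii) applies for all $n\geq n_0$, and
$x_{n_0}\neq0$. Since $|x_{n+1}-x_n|=O(\|g_n\|)=O(\delta)|x_n|$, the sign of
$x_n$ never changes. Thus $\zeta_n$ stays in an open half-plane, and
$\tau_n=\omega x_n^{p-1}$ has constant sign. For a branch of the logarithm on
this half-plane, \eqref{e:rot} gives
\[
|\log\zeta_{n+1}-\log\zeta_n-i\tau_n|\leq\tfrac12|\tau_n|.
\]
The imaginary parts yield $\sum_{n\geq n_0}|\tau_n|\leq2\pi$. The real parts
then yield $e^{-\pi}\leq|\zeta_n/\zeta_{n_0}|\leq e^\pi$. Consequently
$\sum_{n\geq n_0}\|g_n\|=O(|\zeta_{n_0}|)=O(\|z_{n_0}\|)$, which proves the
length bound.

Moreover, $x_n\to0$ while $\rho_n$ has a nonzero limit. The real part of
\eqref{e:rot} reads $x_{n+1}-x_n=-x_n^{p-1}(\rho_n+O(\kappa)|\zeta_n|)$. Hence
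$(x_n)_\nnn$ is eventually monotone, and
$|x_n|-|x_{n+1}|\asymp|x_n|^{p-1}\asymp\|g_n\|$. Now apply Fact~\ref{f:rates}.
\end{proof}

\begin{remark}
Theorem~\ref{t:one} applies whenever one of the two manifolds is a curve. It
shows that the DRA exponent in Fact~\ref{f:case} does not depend on convexity.
\end{remark}

\section{A plane and a polynomial surface}\label{s:counter}

We identify $\RR^3$ with $\CC\times\RR$. For parameters
$\gamma,\ve\in\left]0,1\right]$, we assume that
\begin{equation}\label{e:f}
\boxed{\begin{gathered}
A=\CC\times\{0\}\quad\text{and}\quad B=\gra f,\quad\text{where, with $w=x^{15}$,}\\
f(x)=|w|^2\re w+\tfrac13(\im w)^3+\ve|x|^2\big(\gamma|w|^2\im w-(\im w)^3\big).
\end{gathered}}
\end{equation}
This is a real polynomial of degree $47$. Write $z_n=(x_n,r_n)$. As in
\cite[Corollary~5.1]{BDNP}, the first-order condition for $P_B$ gives
\begin{equation}\label{e:rec}
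(\forall n\geq1)\quad x_n=x_{n-1}-r_n\nabla f(x_n),\qquad r_n=r_{n-1}+f(x_n).
\end{equation}
Since $f(e^{i\pi/15}x)=-f(x)$, the iteration commutes with the symmetry
\begin{equation}\label{e:sym}
(x,r)\mapsto(e^{i\pi/15}x,-r).
\end{equation}

\begin{remark}[the mechanism]
The recursion \eqref{e:rec} is the implicit Euler scheme for
$\dot x=-r\nabla f(x)$, $\dot r=f(x)$. Fifteen ridges and fifteen valleys of
$f$ meet at $0$. A point released near a ridge slides inwards, passes close to
$0$, and runs out along the adjacent valley until $r$ changes sign. The
differential equation would now retrace this path. But the valley is slightly
bent, and the discretization error pushes the point across its floor. The point
therefore returns on the other side and climbs the \emph{next} ridge. The
coefficient $\gamma$ produces the bend, and the term $\frac13(\im w)^3$ makes
the circulation stable. The last term of $f$ supplies energy at each passage
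near $0$. At small amplitudes, this gain exceeds the damping of the scheme.
\end{remark}

\subsection*{Coordinates}

Let $R=|x|$, $t=15\arg x$ and $\eta=\ve R^2$. We regard $t$ as a real number
that varies continuously along the polygonal path through $(x_n)_\nnn$. Then
$f=R^{45}\Phi(t,\eta)$, where
\[
\Phi=F(t)+\eta G(t),\quad F(t)=\cos t+\tfrac13\sin^3t,\quad
G(t)=\gamma\sin t-\sin^3t.
\]
With $\Psi=45\Phi+2\eta G$, we have $\nabla f(x)=R^{43}x(\Psi+15i\Phi_t)$. The
first equation of \eqref{e:rec} becomes
\begin{equation}\label{e:mult}
x_{n-1}=x_n\big(1+\tau_n(\Psi+15i\Phi_t)(t_n,\eta_n)\big),
\quad\text{where }\tau_n=r_nR_n^{43}.
\end{equation}
The functions $F$ and $F'=-\sin t\,(1-\sin t\cos t)$ have no common zero. Hence
$|\nabla f|\asymp R^{44}$ near $0$.

The gradient lines of $f$ are the trajectories of
\begin{equation}\label{e:flow}
(\log R)'=\Psi,\quad t'=225\,\Phi_t,\quad \eta'=2\eta\Psi.
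\end{equation}
At $(t,\eta)=(0,0)$, the linearization is $t'=225(\gamma\eta-t)$,
$\eta'=90\eta$. By Fact~\ref{f:saddle}, there is an analytic invariant curve
$t=\Theta(\eta)$ with
\begin{equation}
\Theta(0)=0\quad\text{and}\quad\Theta'(0)=\tfrac57\gamma>0.
\end{equation}
We set $\vp=t-\Theta(\eta)$. By symmetry, all the curves
$\vp\in\pi\mathbb Z$ are invariant. They are the ridges and valleys.

We follow the orbit by means of two functions. The first measures the offset
from these curves:
\begin{equation}
K=R^5k(\vp),\quad\text{where}\quad
k(t)=\sin t\,\exp\int_0^t\frac{\frac13\sin^2y+\cos^2y}{1-\sin y\cos y}\,dy.
\end{equation}
A direct calculation gives $Fk+F'k'=0$. As $5\cdot45=225$, this means that $K$
is a first integral of \eqref{e:flow} when $\eta=0$. Furthermore,
\begin{equation}\label{e:lambda}
k'(0)=1\quad\text{and}\quad k'(\pi)=-\lambda,\quad\text{where }
\lambda\geq e^{4\pi/9}>2.
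\end{equation}
The second function is the energy
\begin{equation}
E(x,r)=J(R)+\tfrac12r^2,\quad\text{where}\quad
J(R)=\int_0^Ry\,\frac{\Phi}{\Psi}\big(\Theta(\ve y^2),\ve y^2\big)\,dy.
\end{equation}
Since $G(\Theta(\eta))=O(\eta)$, the quotient $\Phi/\Psi$ equals
$\frac1{45}+O(\eta^2)$ on the ridges and valleys. So $E$ is analytic and
strongly convex near $0$, and
\begin{equation}\label{e:Esize}
90E=(1+O(R^2))(R^2+45r^2).
\end{equation}

In this section, \emph{all estimates are uniform in $\ve$}. The symbols $O$ and
$o$, and the required smallness of $z_n$, may depend on $\gamma$. The positive
constants $c$ and $C$, and those implied by $\asymp$, do not. We set
$\beta=3\cdot45^2\,\Theta'(0)>0$.

\begin{proposition}[one step]\label{p:step}
Let $z_{n-1}$ be sufficiently near $0$, with $x_{n-1}\neq0$. Then the following
hold:
\begin{enumerate}
\item If $\vp_n\in[-1,\pi+1]$, then
\[
K_n-K_{n-1}=\beta\ve\tau_n^2R_n^7\big(k'(\vp_n)+O(\eta_n+|\tau_n|)\big)
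+O\big(\eta_n|\tau_n|+\tau_n^2\big)|K_n|.
\]
\item There is $\Delta_n\asymp\|z_n-z_{n-1}\|^2\asymp\tau_n^2R_n^2+f(x_n)^2$
such that
\[
E_n-E_{n-1}=\tfrac2{45}\ve\tau_nR_n^4
\big(\sin^3\vp_n-(\gamma+O(\eta_n))\sin\vp_n\big)-\Delta_n.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i): By \eqref{e:mult}, $K_{n-1}-K_n=R_n^5D(\vp_n,\eta_n,\tau_n)$, where
\[
D(\vp,\eta,\tau)=|Z|^5\,k\big(\vp+\Theta(\eta)+15\arg Z-\Theta(\eta|Z|^2)\big)-k(\vp)
\]
and $Z=1+\tau(\Psi+15i\Phi_t)(\vp+\Theta(\eta),\eta)$. The function $D$ is
analytic for small $\eta$ and $\tau$, and it does not involve $\ve$. Write
\[
D=\tau D_1(\vp,\eta)+\tau^2D_2(\vp,\eta,\tau).
\]
Here $R^5D_1$ is the derivative of $K$ along \eqref{e:flow}. It vanishes for
$\eta=0$ and for $\vp\in\pi\mathbb Z$. Hence $D_1=O(\eta|\sin\vp|)$.

Let $\vp\in\{0,\pi\}$ and $h=\tau\Psi=\pm45\tau+O(\eta\tau)$. Invariance means
that $225\Phi_t=2\eta\Psi\Theta'(\eta)$, so
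$Z=1+h+\frac{2i}{15}h\eta\Theta'(\eta)$. The argument of $k$ therefore differs
from $\vp$ by
\[
\eta\Theta'(0)\Big(1+\frac{2h}{1+h}-(1+h)^2\Big)+O(\eta^2)
=\eta\Theta'(0)\big(-3h^2+O(h^3)\big)+O(\eta^2).
\]
Thus $D(\vp,0,\tau)=0$, and the coefficient of $\eta\tau^2$ in $D$ is
$-\beta k'(\vp)$. For general $\vp\in[-1,\pi+1]$, comparison with the nearer of
$0$ and $\pi$ gives
\[
D_2=-\beta\eta\big(k'(\vp)+O(\eta+|\tau|)\big)+O(|\sin\vp|).
\]
Since $|K|\asymp R^5|\sin\vp|$ on this interval, (i) follows.

(ii): Taylor's formula at $z_n$ and \eqref{e:rec} give
\[
E_n-E_{n-1}=r_n\big(f-J'(R)\partial_Rf\big)(x_n)-\Delta_n
=\tau_nR_n^2\,Q(\vp_n,\eta_n)-\Delta_n,
\]
where $Q=\Phi-\Psi\cdot(\Phi/\Psi)(\Theta(\eta),\eta)$. The analytic function
$Q+\frac2{45}\eta G(\vp)$ is $O(\eta^2)$, and it vanishes for
$\vp\in\pi\mathbb Z$. Hence it is $O(\eta^2|\sin\vp|)$, which proves (ii).
\end{proof}

\subsection*{From a ridge to a valley}

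At amplitude $s$, the angular displacement caused by the discretization will be
$u(s)$, and the closest approach to $0$ will be of order $m(s)$, where
\begin{equation}\label{e:um}
u(s)=45^{-3/2}\beta\ve s^{46}\int_0^1y^{49}\sqrt{1-y^2}\,dy
\quad\text{and}\quad m(s)=s\,u(s)^{1/5}.
\end{equation}

\begin{definition}[turning point]
The index $n$ is a \emph{turning point of radius $s>0$} if $R_n=s$,
$|r_n|\leq2s^{45}$, and for some $j\in\mathbb Z$,
\[
0\leq\vp_n-j\pi\leq u(s)\quad\text{and}\quad(-1)^jr_{n+1}\geq0.
\]
\end{definition}

\begin{proposition}[one swing]\label{p:swing}
For every sufficiently small $\gamma$, there is $\bar s>0$, independent of
$\ve$, with the following property. Every turning point $n$ of radius
$s\leq\bar s$ is followed by a turning point $n'>n$ such that:
\begin{enumerate}
\item $90E_l=(1+o(1))s^2$ for $n\leq l\leq n'$, as $s\to0$.
\item $\|z_l-z_{l-1}\|\geq c\,m(s)^{45}$ for $n<l\leq n'$.
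\item $E_{n'}-E_n=\Gamma-\Delta$, where $\Gamma\asymp\ve\,m(s)^4$ and
$\Delta\asymp s^{46}$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{e:sym}, we may assume that the turning point is $0$ and that $j=0$.
Write $\vp_0=\xi u(s)$ with $\xi\in[0,1]$, and $m=m(s)$; note that $m=o(s)$.
The \emph{swing} consists of all $n\geq1$ such that $r_1,\dots,r_n\geq0$. Sums
run over the swing, which is not yet known to be finite.

\emph{Step 1: length and energy.}
As long as $\|z_{n-1}\|\leq2s$, we have $z_n=O(s)$. Then \eqref{e:rec} and
\eqref{e:mult} give $\|z_n-z_{n-1}\|=O(s^{45})$ and
\begin{equation}\label{e:small}
|\vp_n-\vp_{n-1}|+|\log(R_n/R_{n-1})|\leq C|\tau_n|=o(1).
\end{equation}
On the swing, $\tau_n\geq0$ and
\[
f(x_{n-1})-f(x_n)=r_n|\nabla f(x_n)|^2(1+O(\tau_n))\asymp\tau_nR_n^{45}.
\]
Let $\psi_n$ be the real $45$th root of $f(x_n)$. Since $|\psi_{n-1}|$ and
$|\psi_n|$ are at most $CR_n$, we get $\psi_{n-1}-\psi_n\geq c\tau_nR_n$. The
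intervals $[\psi_n,\psi_{n-1}]$ do not overlap, so
\begin{equation}\label{e:length}
(\forall y>0)\quad\sum_{R_n\leq y}\tau_nR_n\leq Cy.
\end{equation}
Proposition~\ref{p:step}(ii) now gives $E_n\leq E_0+Cs^4$. By \eqref{e:Esize}
and induction, $\|z_n\|\leq2s$ and $r_n\leq s$ on the whole swing.

Because $f(x_n)$ decreases, $r_n$ first increases and then decreases. Therefore
$\sum|f(x_n)|\leq3s$. With \eqref{e:length}, this yields
\begin{equation}\label{e:sums}
\sum(\eta_n\tau_n+\tau_n^2)=o(1),\quad
\beta\ve\sum\tau_n^2R_n^7\leq Cm^5,\quad \sum\Delta_n\leq Cs^{46}.
\end{equation}
Hence $E_n=E_0+O(s^4)$, and
\begin{equation}\label{e:ellipse}
R_n^2+45r_n^2=(1+o(1))s^2\quad\text{on the swing.}
\end{equation}

Next, $K_0=(\xi+o(1))m^5$. As long as $\vp_n$ stays in $[-1,\pi+1]$, summing
Proposition~\ref{p:step}(i) and using \eqref{e:sums} gives
$\max_{l\leq n}|K_l|\leq Cm^5+o(1)\max_{l\leq n}|K_l|$. Consequently,
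\begin{equation}\label{e:K}
|\sin\vp_n|\leq C\Big(\frac m{R_n}\Big)^5\quad\text{and}\quad
K_n=\xi m^5+\beta\ve\sum_{l=1}^n\tau_l^2R_l^7k'(\vp_l)+o(m^5).
\end{equation}
Set $\ell=\sqrt{ms}$. By \eqref{e:K}, $\sin\vp_n=o(1)$ whenever
$R_n\geq\ell/2$. The next three steps show inductively that $\vp_n$ stays
within $o(1)$ of $[0,\pi]$, so that \eqref{e:K} remains available.

\emph{Step 2: inwards along the ridge.}
Let $n_1$ be the first index with $R_{n_1}\leq\ell$. Up to this index,
\eqref{e:small} and \eqref{e:K} force $\vp_n=o(1)$. Hence $f(x_n)>0$, so $r_n$
strictly increases and the swing continues. By \eqref{e:mult},
\[
R_{n-1}-R_n=(45+o(1))\tau_nR_n.
\]
As $r_n\geq r_2>0$ for $n\geq2$, the index $n_1$ is finite. Now
$\tau_n^2R_n^7=(\tau_nR_n)\,r_nR_n^{49}$. By \eqref{e:ellipse} and
\eqref{e:um}, we obtain the Riemann sum
\begin{equation}\label{e:riemann}
\beta\ve\sum_{n=1}^{n_1}\tau_n^2R_n^7
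=(1+o(1))\frac{\beta\ve}{45}\int_0^sR^{49}\sqrt{\frac{s^2-R^2}{45}}\,dR
=(1+o(1))m^5.
\end{equation}
Since $k'(0)=1$, it follows that $K_{n_1}=(\xi+1+o(1))m^5$.

\emph{Step 3: past the origin.}
Let $n_2$ be the first index after $n_1$ with $R_{n_2}>\ell$. For
$n_1\leq n\leq n_2$, \eqref{e:ellipse} gives $r_n\asymp s$, so the swing
continues. These indices contribute at most
$C\beta\ve s\ell^{50}=o(m^5)$ to \eqref{e:K}. Thus
\[
K_n=(\xi+1+o(1))m^5>0\qquad(n_1\leq n\leq n_2).
\]
It follows that $\vp_n\in\left]0,\pi\right[$ and $R_n\geq cm$. In particular,
$\tau_nR_n\geq csm^{44}$, and \eqref{e:length} shows that $n_2$ is finite. At
$n_2$ the radius has just increased and $\sin\vp_{n_2}=o(1)$. By
\eqref{e:mult}, this forces $\vp_{n_2}=\pi+o(1)$.

\emph{Step 4: outwards along the valley.}
For the rest of the swing, induction gives $R_n>\ell$, $\vp_n=\pi+o(1)$ and
\[
R_n-R_{n-1}=(45+o(1))\tau_nR_n,\qquad f(x_n)=-(1+o(1))R_n^{45}.
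\]
Hence $r_n$ decreases by at least $\ell^{45}/2$ per step, and the swing has a
last index $n'$. We have $r_{n'+1}<0\leq r_{n'}$, so
$r_{n'}\leq|f(x_{n'+1})|\leq2R_{n'}^{45}$. By \eqref{e:ellipse},
$R_{n'}=(1+o(1))s$. The calculation \eqref{e:riemann} applies to this part of
the swing as well, and $k'(\pi)=-\lambda$. Thus
$K_{n'}=(\xi+1-\lambda+o(1))m^5$, that is,
\begin{equation}\label{e:return}
\frac{\vp_{n'}-\pi}{u(R_{n'})}=1-\frac{\xi+1}{\lambda}+o(1).
\end{equation}
By \eqref{e:lambda}, the right side lies in $\left]0,1\right[$ for small $s$.
So $n'$ is a turning point, with $j=1$.

Claim (i) was proved in Step~1. Claim (ii) holds because
$|f(x_n)|\geq c\ell^{45}$ in Steps~2 and~4, while
$r_n|\nabla f(x_n)|\geq csm^{44}$ in Step~3.

\emph{Step 5: the energy balance.}
Set $\Delta=\sum\Delta_n$. By \eqref{e:sums}, $\Delta\leq Cs^{46}$. By
\eqref{e:riemann}, $\Delta\geq cs^{-5}\sum\tau_n^2R_n^7\geq cs^{46}$.

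By \eqref{e:length}, the sum of the $\tau_n$ with $y/2<R_n\leq y$ is at most
$C$. Taking $y=2^jm$ and using \eqref{e:K}, we find
\[
\sum\tau_nR_n^4|\sin\vp_n|\leq
Cm^4\sum_{j\in\mathbb Z}\min\{2^{4j},2^{-j}\}\leq Cm^4.
\]
The same estimate shows that Steps~2 and~4, where $R_n\geq\ell/2$, contribute
only $o(m^4)$. In Step~3, $\sin\vp_n$ is positive, $R_n\geq cm$, and $\vp_n$
crosses $[\pi/3,2\pi/3]$ in steps of size at most $C\tau_n$. Therefore
$\sum\tau_nR_n^4\sin^3\vp_n\geq cm^4$. Proposition~\ref{p:step}(ii) gives
$E_{n'}-E_0=\Gamma-\Delta$ with
\[
(c-C\gamma-o(1))\,\ve m^4\leq\Gamma\leq C\ve m^4.
\]
Since $c$ and $C$ do not depend on $\gamma$, claim (iii) holds for all
sufficiently small $\gamma$.
\end{proof}

\subsection*{Divergence}

\begin{theorem}[failure of local convergence in $\RR^3$]\label{t:counter}
In \eqref{e:f}, let $\gamma$ be sufficiently small, and let $\ve$ be
sufficiently small in terms of $\gamma$. Then there exist $\delta_0>0$ and an
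open set $\Omega\subseteq\RR^3$, with $0$ in the closure of $\Omega\cap A$,
such that every DRA sequence starting in $\Omega$ is bounded and satisfies
\begin{equation}
\varliminf_{n\to\infty}\|b_n-a_n\|\geq\delta_0.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\gamma$ and $\bar s$ as in Proposition~\ref{p:swing}. At a turning point
of radius $s$, set $\hat s=\sqrt{90E}$. After decreasing $\bar s$, the ratio
$\hat s/s$ and the ratio of consecutive values of $\hat s$ lie in
$[\frac12,2]$. By \eqref{e:um},
\[
\frac\Gamma\Delta\asymp\frac{\ve s^4(\gamma\ve s^{46})^{4/5}}{s^{46}}
=\gamma^{4/5}\Big(\frac{s_\ve}{s}\Big)^{26/5},
\quad\text{where }s_\ve=\ve^{9/26}.
\]
Hence there are $0<c_1<C_1$, independent of $\ve$, with two properties. A swing
with $\hat s\leq c_1s_\ve$ increases $E$ by at least $\hat s^{46}$. A swing
with $\hat s\geq C_1s_\ve$ decreases $E$.

Choose $\ve$ so small that $4C_1s_\ve\leq\bar s$, and set
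\[
\Omega=\big\{(x,r)\ \big|\ 0<R<\tfrac12c_1s_\ve,\ \ 0<\vp<u(R),\ \
|r|<\tfrac12R^{45}\big\}.
\]
Let $z_0\in\Omega$. Then $r_1=r_0+(1+o(1))R_0^{45}>0$, so $0$ is a turning
point. By induction, there are infinitely many turning points, and all of them
satisfy $\hat s\leq2C_1s_\ve$ and hence $s\leq\bar s$. The sequence is bounded
by Proposition~\ref{p:swing}(i). After finitely many swings, $\hat s$ exceeds
$c_1s_\ve$, and from then on it never falls below $c_1s_\ve/2$.
Proposition~\ref{p:swing}(ii) gives the conclusion with
$\delta_0=c\,m(c_1s_\ve/4)^{45}$.
\end{proof}

We now drop the assumption \eqref{e:f} and state the main result.

\begin{theorem}[exact range of local convergence]\label{t:main}
Let $U$ and $V$ be subspaces of $X$. Then the following are equivalent:
\begin{enumerate}
\item $U+V=X$ or $\dim(U\cap V)\leq1$.
\item DRA is locally convergent at $0$ for all closed analytic submanifolds
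$A$ and $B$ through $0$ with tangent spaces $U$ and $V$.
\item If $A=U$ and $B$ is the graph of a polynomial map $V\to V^\perp$ without
constant and linear terms, then $\varliminf\|b_n-a_n\|=0$ for all $z_0\in A$
sufficiently near $0$.
\end{enumerate}
In particular, DRA is locally convergent for all pairs of closed analytic
submanifolds of $X$ if and only if $\dim X\leq2$.
\end{theorem}

\begin{proof}
Theorem~\ref{t:one} shows that (i) implies (ii), and (ii) clearly implies
(iii). Suppose that (i) fails. Choose a plane $\Pi\subseteq U\cap V$ and a unit
vector $e\perp U+V$, and identify $\Pi\oplus\RR e$ with $\CC\times\RR$. Let
$f$ be as in Theorem~\ref{t:counter}, and set
\[
A=\Pi\oplus(U\cap\Pi^\perp)=U,\qquad B=\gra f\oplus(V\cap\Pi^\perp).
\]
Both projectors act separately on $\Pi\oplus\RR e$ and on its orthogonal
complement. The DRA sequences starting in $\Omega$ are thus those of
Theorem~\ref{t:counter}, and (iii) fails. Finally, (i) holds for all pairs
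$(U,V)$ exactly when $\dim X\leq2$.
\end{proof}

\section{Nondegenerate and one-sided contact}\label{s:hyper}

When the condition of Theorem~\ref{t:main} fails, convergence has to come from
information beyond the tangent spaces. We give two such results, valid in every
dimension. We assume that
\begin{equation}
\boxed{\text{$S$ is a closed analytic hypersurface through $0$, with local signed
distance $\sigma$.}}
\end{equation}
Estimates are made while $\|z_n\|\leq\delta$, and $o(1)$ refers to
$\delta\to0$.

\begin{theorem}[nondegenerate tangency]\label{t:morse}
Let $A=S$, and let $B$ be a closed analytic hypersurface such that $\sigma|_B$
has a nondegenerate critical point at $0$, of any index. Then DRA is locally
convergent at $0$.
\end{theorem}

\begin{proof}
Let $U$ be the common tangent space and $\chi=P_UP_A$. We use
$(x,r)=(\chi(z),\sigma(z))$ as coordinates near $0$. Then $A$ is given by
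$r=0$, and $B$ by $r=f(x)$, where $f(x)=\frac12\scal{Hx}x+O(\|x\|^3)$ with $H$
invertible. Let $M(x,r)\colon X\to U$ be the derivative of $\chi$ at the point
with coordinates $(x,r)$. Its kernel is spanned by $\nabla\sigma$ and does not
depend on $r$. So $M(x,r)=J_x(r)M(x,0)$ for an analytic family of operators
with $J_x(0)=\Id$. In particular,
\begin{equation}\label{e:even}
J_x(r)J_x(-r)=\Id+O(r^2).
\end{equation}
Set $Y(x)=M(x,0)M(x,0)^*\nabla f(x)=Hx+O(\|x\|^2)$.

Consider one step, from $z$ to $z_+=z+g$. Let $z$, $b$ and $z_+$ have
coordinates $(x,r)$, $(y,f(y))$ and $(x_+,r_+)$. Then $a$ and $2a-z$ have
coordinates $(x,0)$ and $(x,-r)$. Since $2a-z-b$ is normal to $B$, there is
$\rho=O(\delta)$ with
\[
2a-z=\big(b-\rho\nabla\sigma(b)\big)+w,\quad\text{where}\quad
w=\rho M(y,f(y))^*\nabla f(y)\perp\nabla\sigma(b).
\]
The point in parentheses has coordinates $(y,f(y)-\rho)$. Taylor's formula
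gives
\[
\rho=r+f(y)+O(\|w\|^2),\qquad x-y=M(y,f(y)-\rho)w+O(\|w\|^2).
\]
Thus $\|x-y\|\asymp\|w\|\asymp|\rho|\|y\|$, and
\begin{equation}\label{e:gsize}
\|g\|\asymp|\rho|\|y\|+|f(y)|.
\end{equation}
Up to errors $O(\|g\|^2)$, we now have
\[
x-y=\rho J_x(-r)Y(y),\quad x_+-x=M(x,r)g=J_x(r)(y-x),\quad
r_+-r=\scal{\nabla\sigma(a)}g=f(y).
\]
By \eqref{e:even}, $x_+-x=-\rho Y(y)+O(r^2\|g\|+\|g\|^2)$. Moreover, the
distance from $(y,\rho)$ to $(x_+,r_+)$ is $o(1)\|g\|$, and its distance to
$(x,r)$ is $\asymp\|g\|$.

Take $W$ from Proposition~\ref{p:pot} and set $E=W(x)+\frac12r^2$. Near $0$,
the Hessian of $E$ lies between $\frac13\Id$ and $2\Id$. Expanding at
$(y,\rho)$ yields
\[
E(x_+,r_+)-E(x,r)\leq\rho\,(f-YW)(y)+O(\|y\|r^2\|g\|)-(c-o(1))\|g\|^2,
\]
with $c>0$ independent of $\kappa$. By \eqref{e:pot} and \eqref{e:gsize}, the
first term is at most $C\kappa\|g\|^2$. The second is $o(1)\|g\|^2$, because
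$\|y\||r|=O(\|g\|)$. For small $\kappa$ and $\delta$, we conclude that
\[
E(z_{n+1})\leq E(z_n)-\tfrac c2\|g_n\|^2.
\]
Since $E(z)\asymp\|z\|^2$, this gives $\|z_n\|=O(\|z_0\|)$ and $g_n\to0$.

Every cluster point $(x,r)$ is thus a fixed point. By \eqref{e:gsize}, it
satisfies $f(x)=0$ and $rx=0$. If $x\neq0$, it is a transversal intersection
point, and Theorem~\ref{t:one}, applied there, gives convergence. Otherwise all
cluster points have $x=0$ and $\frac12r^2=\lim E(z_n)$, so there are at most
two. As $g_n\to0$, there is only one.
\end{proof}

Finally, suppose that $B$ is any closed subanalytic set. Applying
Fact~\ref{f:loj} near $0$ to $\sigma+\iota_B$, where $\iota_B$ is the indicator
function, gives an exponent $\theta$. We write $\theta=1-1/p$, so that
$2\leq p<\infty$. For the sets in Fact~\ref{f:case}, one can take the $p$ used
there.

\begin{theorem}[a domain and an arbitrary subanalytic set]\label{t:domain}
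Suppose that $A$ coincides with $\{\sigma\leq0\}$ near $0$ and that $B$ is
closed and subanalytic. For every DRA sequence that starts sufficiently near
$0$, one of the following holds:
\begin{enumerate}
\item $b_n\in A\cap B$ for some $n$.
\item $(z_n)_\nnn$ has finite length, and $(a_n)_\nnn$ and $(b_n)_\nnn$
converge to the same point of $A\cap B$. Their convergence is at least linear
if $p=2$, and their errors are $O(n^{-1/(p-2)})$ if $p>2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that (i) fails, and set
\[
r_n=\sigma(z_n),\quad h_n=\sigma(b_n)>0,\quad d_n=\|P_Sb_n-a_n\|,\quad
s_n=\|b_{n+1}-b_n\|.
\]
If $z_0\in A$, then $z_1=b_0$. So we may assume that $r_0>0$.

Let $r_n>0$. Then $a_n=P_Sz_n$ and
\[
z_{n+1}=\big(b_n+r_n\nabla\sigma(b_n)\big)
+r_n\big(\nabla\sigma(a_n)-\nabla\sigma(b_n)\big).
\]
The first term has projection $P_Sb_n$ and signed distance $r_n+h_n$. The
second has norm $O(r_nd_n)$. Its component along $\nabla\sigma(b_n)$ is
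$O(r_nd_n^2)$, because both gradients are unit vectors. Therefore
\begin{equation}\label{e:r}
r_{n+1}=r_n+h_n+O(r_nd_n^2)\geq\tfrac12r_n>0,\qquad
\|a_{n+1}-P_Sb_n\|=O(r_nd_n).
\end{equation}
In particular, $d_{n+1}\leq2s_n+\frac12d_n$. With $\rho_n=r_{n+1}+h_n$,
\eqref{e:r} also shows that $b_{n+1}$ is a perturbed projected gradient step
for $\sigma$ on $B$:
\begin{equation}\label{e:pg}
b_{n+1}\in P_B\big(b_n-\rho_n(\nabla\sigma(b_n)+e_n)\big),
\quad\text{where }\|e_n\|=O(d_n).
\end{equation}
Comparing $b_{n+1}$ with the competitor $b_n$ in \eqref{e:pg} gives
\[
h_{n+1}\leq h_n-\frac{s_n^2}{2\rho_n}+C(d_ns_n+s_n^2)
\leq h_n-\frac{s_n^2}{4\rho_n}+C\rho_nd_n^2.
\]
Hence $h_{n+1}\leq2\rho_n$. Also, for small $\delta$, the numbers
$\Lambda_n=h_n+d_n^2\leq1$ satisfy
\begin{equation}\label{e:descent}
\Lambda_n-\Lambda_{n+1}\geq\frac{s_n^2}{8\rho_n}+\frac{d_n^2}4.
\end{equation}
The optimality condition for \eqref{e:pg} provides a subgradient of
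$\sigma+\iota_B$ at $b_{n+1}$ of norm $O(s_n/\rho_n+d_n)$. Since $2\theta\geq1$,
Fact~\ref{f:loj} yields $\Lambda_{n+1}^\theta\leq C(s_n/\rho_n+d_n)$. Combining
this with \eqref{e:descent}, we obtain
\begin{equation}\label{e:kl}
s_n\Lambda_{n+1}^\theta+\rho_n\Lambda_{n+1}^{2\theta}
\leq C(\Lambda_n-\Lambda_{n+1}).
\end{equation}
We claim that
\begin{equation}\label{e:tele}
s_n\leq C\big(\Lambda_n^{1/p}-\Lambda_{n+1}^{1/p}\big),\qquad
\rho_n\Lambda_{n+1}\leq C\big(\Lambda_n^{2/p}-\Lambda_{n+1}^{2/p}\big).
\end{equation}
If $\Lambda_{n+1}\geq\Lambda_n/2$, this follows from \eqref{e:kl} and
concavity. Otherwise it follows from $s_n\leq\Lambda_n^{1/2}\leq\Lambda_n^{1/p}$
and $\rho_n\Lambda_{n+1}\leq\Lambda_n^{2/p}$.

By \eqref{e:r} and $h_{n+1}\leq2\rho_n$, we have
$r_{n+2}^2-r_{n+1}^2\leq C(d_{n+1}^2+\rho_n\Lambda_{n+1})$. Summing
\eqref{e:descent} and \eqref{e:tele} therefore gives
\[
\|b_n-b_0\|\leq C\Lambda_0^{1/p}\quad\text{and}\quad
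r_{n+1}^2\leq r_1^2+C\Lambda_0^{2/p}.
\]
Since $\|z_{n+1}\|\leq\|b_n\|+r_n$, the sequence never leaves the $\delta$-ball
if $z_0$ is small enough.

Now $\sum s_n<\infty$, and so $\sum d_n<\infty$. From
$r_{n+1}\geq r_n(1-Cd_n^2)$ we deduce that $\inf\rho_n>0$. Then \eqref{e:tele}
gives $\sum h_n<\infty$. As $\|g_n\|\leq d_n+h_n$, the length is finite, and
$a_n$ and $b_n$ have a common limit in $A\cap B$. Their distances to it are
$O(\Lambda_n^{1/p})$. Finally, \eqref{e:kl} and the same two cases give
$\Lambda_n-\Lambda_{n+1}\geq c\Lambda_n^{2\theta}$. The rates follow from
Fact~\ref{f:rates}, because $2\theta-1=(p-2)/p$.
\end{proof}

\begin{remark}[one-sided contact]
As long as $\sigma(z_n)\geq0$, DRA for the domain is the same as DRA for the
hypersurface $S$. Suppose that $\sigma\geq0$ on $B$ near $0$ and that
$\sigma(z_0)\geq0$. If $r_0=h_0=0$, then $z_1=b_0$ is a solution and a fixed
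point. Otherwise $r_1>0$, and the proof above applies, since from then on it
only uses $h_n\geq0$. So conclusion (ii) holds for the pair $(S,B)$. This
extends the DRA rates of Fact~\ref{f:case}, as upper bounds, to every dimension,
with neither convexity nor smoothness of $B$.
\end{remark}

The advantage of DRA observed in \cite{BDNP} comes from the offset $r_n$, which
acts as a step size that does not tend to zero. For one-sided contact, or with
a single common tangent direction, this mechanism does not need convexity. With
two common tangent directions and crossing sets, $r_n$ can change sign forever,
and DRA can lose the local convergence that MAP retains. The set $\Omega$ in
Theorem~\ref{t:counter} is open but thin. We do not know whether, for two
analytic hypersurfaces, the divergent starting points can have positive density
at a solution.

\end{document}
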